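# Multiple roots of inexact polynomials: error bounds and multiplicity recovery independent of the degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be a monic polynomial of degree $n$ with $m$ distinct roots $z_j$ of multiplicities $\ell_j$, scaled to lie in the closed unit disk. Let $D_j$ be the product, and $\delta_j$ the least, of the distances from $z_j$ to the other roots, and put $\Theta=\min_j\delta_jD_j^2$. Suppose that a monic polynomial of degree $n$ with at most $m$ distinct roots matches the coefficients of $p$ to relative accuracy $\varepsilon\le c^m\Theta$. We prove that it has the same multiplicities as $p$, and that its roots are within $C^m\varepsilon/(\ell_jD_j)$ of the $z_j$. The constants $c$ and $C$ are absolute, so the required accuracy depends on neither the degree nor the multiplicities. Up to factors $C^m$, the error bound is attained whenever the roots lie in $[1/2,1]$, and the threshold is attained by tight equispaced clusters of high multiplicity. An algorithm, analyzed in exact arithmetic, achieves both bounds from arbitrarily perturbed coefficients of this accuracy without an initial guess. We also bound Zeng's structure-preserving condition number explicitly.

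## 1. Introduction

This paper asks how many correct digits in the coefficients suffice to recover the multiple roots of a polynomial together with their multiplicities. We show that the number can be bounded in terms of the distinct roots alone.

An unrestricted perturbation of size $\varepsilon$ moves an $\ell$-fold root by about $\varepsilon^{1/\ell}$. Kahan [6] observed that the sensitivity is finite when the perturbation preserves the multiplicity; see also Hough [4]. Zeng [14] turned this observation into a method. His fundamental theorem [14, Theorem 3.3] states that, for fixed multiplicities, the map from distinct roots to coefficients has an injective Jacobian. From it he derives a finite condition number $\kappa_{\ell,w}$, local convergence of the Gauss–Newton iteration, and a first-order error bound [14, Theorems 3.4 and 3.6]. Later work of Zeng [15] and of Wu and Zeng [13] shows that sufficiently accurate data also determine the multiplicities.

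These results are local. The condition number, the higher-order terms and the admissible neighborhoods all depend on the polynomial in an unspecified way. Experiments with multiplicities up to 400 led Zeng to suggest that high multiplicities do not harm the accuracy [14, §3.6.3]. We know of no earlier proof. The obvious route, through Newton's identities and the first $2m$ power sums of the roots, does not give one: the $k$-th coefficient can be of order $n^k$, so its error is amplified by that factor.

Our main result, Theorem 4.5, is global and has no higher-order terms. Let $p$ have $m$ distinct roots in the closed unit disk, and let $D_j$, $\delta_j$ and $\Theta$ be as in the abstract. Let $q$ be any monic polynomial of the same degree with at most $m$ distinct roots. If their coefficients satisfy
$$|q_k-p_k|\le\varepsilon\max\{1,|p_k|\}\quad\text{for all }k,\qquad \varepsilon\le c^m\Theta,$$
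then
$$q=\prod_{j=1}^m(x-\hat z_j)^{\ell_j},\qquad |\hat z_j-z_j|\le \frac{C^m\varepsilon}{\ell_jD_j}.$$
Nothing is assumed about the multiplicities of $q$ or the location of its roots. If the roots of $p$ are $\delta$-separated, then $(2m-1)\log_{10}(1/\delta)+O(m)$ correct digits suffice, whatever the degree.

In §3 we prove the underlying estimate. It produces curves, of length bounded below independently of $n$, along which evaluating $p$ is well conditioned. As a first consequence, for roots in the closed unit disk,
$$\kappa_{\ell,w}\le\frac{C^m}{\sqrt{1+n|z_1\cdots z_m|}}\ \max_j\frac1{\ell_jD_j}.$$
This is a quantitative form of Zeng's fundamental theorem, and it is sharp up to $C^m$ for roots in $[1/2,1]$.

In §4 we prove the main theorem together with an algorithm that attains its bounds. Given $m$, the algorithm uses $O(n^3)$ exact operations, the simple roots of one polynomial of degree $m$, and a linearly convergent refinement. An error tolerance can be supplied in place of $m$. The examples in §5 establish the sharpness claims. Our constants are large, and the results are intended for $m$ small compared with $n$.

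## 2. Preliminaries

### 2.1 Notations

Throughout, $1\le m\le n$. A polynomial of degree at most $n$ is written $f=\sum_{k=0}^nf_kx^{n-k}$. The polynomial
$$p(x)=\prod_j(x-z_j)^{\ell_j},\qquad |z_j|\le1,$$
has degree $n$ and at most $m$ distinct roots $z_j$. We put
$$v=\prod_j(x-z_j),\qquad w=v\,p'/p,\qquad s_k(p)=\sum_j\ell_jz_j^k .$$
Then
$$1\le|v|\le5^m,\qquad |v'/v|\le m,\qquad |p'/p|\le n\qquad\text{for }2\le|x|\le4. \tag{1}$$
When there are exactly $m$ distinct roots, we set
$$D_j=|v'(z_j)|,\qquad\delta_j=\min_{i\ne j}|z_i-z_j|,\qquad\Theta=\min_j\delta_jD_j^2,$$
with $\delta_1=1$ if $m=1$. Note that $\delta_j\le2$, $D_j\le2^{m-1}$ and $\Theta\le4^m$.

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A constant $c$ in a hypothesis is understood to be sufficiently small. Powers of $m$ are absorbed into $C^m$.

For polynomials of degree at most $2m$ we write $\|f\|=\max_{|x|\le4}|f(x)|$. This norm agrees with the largest coefficient modulus within a factor $C^m$. Bernstein's inequality gives $\|f'\|\le m\|f\|/2$.

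### 2.2 Basic definitions and lemmas

We measure errors against the Newton polygon of $p$, as is natural for floating-point data (compare [5]).

**Definition 2.1.** Let $\mu_f(r)=\max_k|f_k|r^{n-k}$. Define
$$\alpha_k=\min_{2\le r\le4}\mu_p(r)\,r^{k-n},\qquad A(r)=\sum_{k=0}^n\alpha_kr^{n-k},$$
$$\|f\|_p=\max_k\frac{|f_k|}{\alpha_k}=\max_{2\le r\le4}\frac{\mu_f(r)}{\mu_p(r)}.$$

Clearly $|f(x)|\le\|f\|_pA(|x|)$. Since $p$ is monic, $\alpha_k\ge\max\{1,|p_k|\}$. Let $W=\operatorname{diag}(1/\max\{1,|p_k|\})_{k=1}^n$ be the weight matrix of [14]. For $f_0=0$ and $\mathbf f=(f_1,\dots,f_n)^\top$ we then have
$$\|f\|_p\le\|W\mathbf f\|_\infty,\qquad \Big(\sum_k|f_k/\alpha_k|^2\Big)^{1/2}\le\|W\mathbf f\|_2. \tag{2}$$
Thus a hypothesis on $\|f\|_p$ is weaker than the same hypothesis on the weighted error of [14]. Roots in a disk of radius $R>1$ are handled by passing to $R^{-n}p(Rx)$, which does not increase the right sides of (2).

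**Lemma 2.2.** *(a) If $\|\hat p-p\|_p\le\varepsilon$, the quantities $\hat\alpha_k$ and $\hat A$ formed from $\hat p$ differ from $\alpha_k$ and $A$ by relative errors at most $\varepsilon$.*

*(b) If $\deg f\le n$, then $\|f\|_p\le8\max_{|x|=7/4}|f/p|$.*

*Proof.* Part (a) follows from $|\mu_{\hat p}-\mu_p|\le\varepsilon\mu_p$ on $[2,4]$. For (b), expand $f/p=\sum_{k\ge0}h_kx^{-k}$ in $|x|>1$. Then $\mu_f(r)\le\mu_p(r)\sum_k|h_k|r^{-k}$. Apply Cauchy's estimate on $|x|=7/4$. ∎

The next lemma is a weak form of Cartan's lemma.

**Lemma 2.3.** *If $\deg f\le2m$, then $\min_{|x|=r}|f(x)|\ge c^m\|f\|$ for all $r\in[1,4]$ outside a set of measure at most $1/100$.*

*Proof.* Assume $f\ne0$, and let $|x|=r$ and $|x'|\le4$. A root $y$ with $|y|\ge8$ satisfies $|x'-y|\le3|x-y|$. Any other root satisfies $|x'-y|\le12$ and $|x-y|\ge|r-|y||$. The sum of $\log^+(1/|r-|y||)$ over the roots has integral at most $4m$ in $r$. It is therefore at most $400m$ outside a set of measure $1/100$. Multiply over the roots. ∎

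**Lemma 2.4.** *There is an absolute constant $C_1\ge1$ with the following property. If $|x_i|\le4$ and $|x_i-x_j|\ge|i-j|/(10m)$ for $1\le i,j\le2m$, then $\|f\|\le C_1^m\max_i|f(x_i)|$ whenever $\deg f<2m$.*

*Proof.* The norms of the Lagrange polynomials sum to at most
$$\sum_{i=1}^{2m}\frac{(80m)^{2m-1}}{(i-1)!\,(2m-i)!}=\frac{(160m)^{2m-1}}{(2m-1)!}\le e^{160m}.\qquad∎$$

**Lemma 2.5** (Milnor [10]). *A subset of $\mathbb R^N$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{N-1}$ connected components.*

## 3. Root sensitivity with given multiplicities

### 3.1 Remarks on previous work

The set $\{x:|p(x)|\le\varepsilon A(|x|)\}$ is the pseudozero set of Mosier [11] for our norm. Inside it, data with error $\varepsilon$ do not determine a single digit of $p(x)$. For high multiplicities it can cover most of the annulus $2\le|x|\le4$. We show that its complement nevertheless contains curves whose length does not shrink as $n$ grows.

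We follow curves of maximum modulus and use Laplace's method to compare the coefficients with the maximum modulus, in the spirit of Wiman–Valiron theory [3]. Such curves can jump, though only finitely often for a polynomial (Pardo-Simón and Sixsmith [12]). What we need in addition is control of both the comparison and the jumps by $m$ alone.

### 3.2 Corridors through the pseudozero set

Put
$$g=\frac{xp'}{p}=n+\sum_{k\ge1}s_k(p)x^{-k},\qquad b=xg',\qquad\beta=\max_{|x|=2}|b(x)|.$$
Cauchy's estimate gives $k|s_k(p)|\le2^k\beta$. Together with the maximum principle, this yields
$$|g-n|\le2\beta,\qquad|b|\le\beta,\qquad|xb'|\le20\beta\qquad\text{for }|x|\ge5/2. \tag{3}$$

**Theorem 3.1.** *There is an absolute constant $C_0\ge1$ such that the following holds with $K=C_0^m$. There are closed intervals $I_1,\dots,I_{2m}$ of length at least $1/K$ and smooth curves $\gamma_i:I_i\to\mathbb C$, called corridors, with these properties.*

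*(a) $|\gamma_i(t)|=e^t\in[2.6,3.6]$ and $|\gamma_i'|\le K$. Every radius on $\gamma_{i+1}$ exceeds every radius on $\gamma_i$ by at least $1/(4m)$.*

*(b) $A(|x|)\le K|p(x)|$ on every corridor.*

*(c) If $\deg f\le n$, each corridor contains a point at which*
$$|f/p|\le K(1+\beta)^{-1/2}\Big(\sum_k|f_k/\alpha_k|^2\Big)^{1/2}.$$

*Proof.* If $\beta=0$, then $p=x^n$ and $\alpha_k=2^k$. Hence $A(r)\le5r^n$ for $r\ge2.6$, and radial segments serve. Assume now that $\beta>0$.

Write $x=e^{t+\mathrm i\theta}$, $u(t,\theta)=\log|p(x)|$ and $B(t)=\max_\theta u(t,\theta)$. The Cauchy–Riemann equations give
$$u_t=\operatorname{Re}g,\quad u_\theta=-\operatorname{Im}g,\quad u_{tt}=-u_{\theta\theta}=\operatorname{Re}b,\quad u_{t\theta}=-\operatorname{Im}b .$$

*Step 1: circles with nondegenerate critical points.* The function $bv^2$ is a polynomial of degree less than $2m$ and norm at least $\beta$. By Lemma 2.3 and (1), there is $\chi=c^m\le1$ such that $|b|\ge\chi\beta$ on $|x|=e^t$ for all $t\in[1,5/4]$ outside a set of measure $1/100$. Discard that set, and put $\eta=\chi^2/(400m)$.

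On the remaining circles, consider the points where $g$ is real and $|\operatorname{Re}b|<\eta\beta$. Since $b\ne0$ there, the real value $y=g$ is a local parameter on the curve $\operatorname{Im}g=0$, and at these points
$$\Big|\frac{dt}{dy}\Big|=\Big|\operatorname{Re}\frac1b\Big|\le\frac{\eta}{\chi^2\beta}.$$
By (3), $y$ lies in an interval of length $4\beta$. The nonconstant rational function $g$ takes each value at most $m$ times. So the values of $t$ at these points form a set of measure at most $4m\eta/\chi^2=1/100$. Discard them too.

A set of measure at least $0.23$ remains. For each $t$ in it,
$$u_\theta=0\quad\Longrightarrow\quad|u_{\theta\theta}|\ge\eta\beta. \tag{4}$$
By averaging, some coset of $\frac1{10m}\mathbb Z$ meets this set in at least $2m$ points. We construct one corridor near each of $2m$ such points. Fix one of them, $t_0$.

*Step 2: following the local maxima.* The numerator $\operatorname{Im}(xw\bar v)$ of $-u_\theta(t_0,\cdot)$ is a trigonometric polynomial of degree at most $m$. It is nonzero by (4). Hence $u(t_0,\cdot)$ has at most $m$ local maxima $\theta_j$.

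Put $\omega=\eta/100$ and $U_j=[\theta_j-\omega,\theta_j+\omega]$. By (3) and (4),
$$u_{\theta\theta}\le-\eta\beta/2\qquad\text{for }|t-t_0|\le\omega,\ \theta\in U_j. \tag{5}$$
Strict concavity shows that the arcs $U_j$ are disjoint. At the ends of $U_j$, the function $u(t_0,\cdot)$ is at most $u(t_0,\theta_j)-\eta\beta\omega^2/4$. There is no local maximum between the arcs, so $u(t_0,\cdot)\le B(t_0)-\eta\beta\omega^2/4$ there.

Put $\omega_1=\eta\omega^2/100$, and from now on let $|t-t_0|<\omega_1$. By (3), any difference $u(t,\theta)-u(t,\theta')$ is within $4\beta\omega_1$ of its value at $t_0$. Consequently
$$u(t,\theta)\le B(t)-\eta\beta\omega^2/5\qquad\text{outside the arcs }U_j, \tag{6}$$
and $u(t,\cdot)$ has a unique maximum point $\theta_j(t)$ in $U_j$, which is interior.

By the implicit function theorem, $\theta_j(t)$ is analytic and $|\theta_j'|\le2/\eta$. Put $x_j(t)=e^{t+\mathrm i\theta_j(t)}$ and $B_j(t)=u(t,\theta_j(t))$. Then $B=\max_jB_j$, and
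$$B_j'=g(x_j(t)),\qquad B_j''=\frac{|b|^2}{\operatorname{Re}b}\in\Big[\frac{\eta\beta}2,\frac{2\beta}\eta\Big]. \tag{7}$$
From (5) and (6),
$$\frac1{2\pi}\int_0^{2\pi}e^{u-B}\,d\theta\le\min\Big\{1,\ \frac m{\sqrt{\pi\eta\beta}}+e^{-\eta\beta\omega^2/5}\Big\}\le\frac{C^m}{\sqrt{1+\beta}}.$$
Each term $|p_k|r^{n-k}$ is at most the mean of $|p|$ on $|x|=r$. Therefore
$$\mu_p(e^t)\le C^m(1+\beta)^{-1/2}e^{B(t)}. \tag{8}$$

*Step 3: counting the jumps.* Let $Z\subset\mathbb C^2=\mathbb R^4$ be defined by
$$|x|^2=|y|^2,\qquad\operatorname{Im}\big(xw(x)\overline{v(x)}\big)=0,\qquad xw(x)v(y)=yw(y)v(x).$$
These equations have degree at most $2m$. By Lemma 2.5, $Z$ has at most $128m^4$ components.

Suppose that $B_j'-B_l'$ is not identically zero but vanishes at $t_*$. Then $(x_j(t_*),x_l(t_*))\in Z$ by (7). At a nearby point $(x,y)$ of $Z$, the moduli are equal and $g(x)=g(y)$ is real. So that point has the form $(x_j(t),x_l(t))$ with $B_j'(t)=B_l'(t)$. Zeros of an analytic function are isolated, so $t=t_*$. Thus each such zero gives an isolated point of $Z$, and different triples $(j,l,t_*)$ give different points.

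By Rolle's theorem, the differences $B_j-B_l$ that are not identically zero have at most $129m^4$ zeros in total. Hence there is a closed interval of length $\omega_1/(100m^4)$ on which $B=B_j$ for a single $j$. Let $I$ be its middle third, and let $\gamma=x_j|_I$. The curves obtained in this way satisfy (a) when $C_0$ is large enough.

*Step 4: bounding the weights.* Put $h=|I|/\sqrt{1+\beta}$. Since $|I|^2\le\eta$, (7) gives
$$B(t\pm h)\le B(t)\pm hB'(t)+1\qquad(t\in I).$$
By Definition 2.1 and (8),
$$\alpha_ke^{(n-k)t}\le\mu_p(e^{t\pm h})e^{\mp(n-k)h}\le C^m(1+\beta)^{-1/2}e^{B(t)}e^{\mp h(n-k-B'(t))}.$$
Choose the better sign and use $|I|\ge c^m$. We obtain
$$\alpha_ke^{(n-k)t}\le C^m\varphi_k(t)\,|p(\gamma(t))|,\qquad\varphi_k(t)=h\,e^{-h|n-k-B'(t)|}. \tag{9}$$
Since $\sum_k\varphi_k\le2h/(1-e^{-h})\le4$, summing (9) proves (b).

By (9) and the Cauchy–Schwarz inequality,
$$|(f/p)(\gamma(t))|^2\le C^m\sum_k|f_k/\alpha_k|^2\varphi_k(t).$$
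The lower bound on $B''$ in (7) gives
$$\int_I\varphi_k\,dt\le\min\{1,4/(\eta\beta)\}\le C^m/(1+\beta).$$
Averaging over $I$ proves (c). ∎

### 3.3 The structure-preserving condition number

Let $p$ have exactly $m$ distinct roots. Let $J(\mathbf z)$ be the Jacobian of the map $\mathbf z\mapsto(p_1,\dots,p_n)$ with the multiplicities fixed. Zeng's condition number is $\kappa_{\ell,w}(\mathbf z)=1/\sigma_{\min}(WJ(\mathbf z))$.

**Theorem 3.2.** *For distinct roots in the closed unit disk and arbitrary multiplicities,*
$$\kappa_{\ell,w}(\mathbf z)\le\frac{C^m}{\sqrt{1+n|z_1\cdots z_m|}}\ \max_j\frac1{\ell_jD_j}.$$
*If all roots lie in $[1/2,1]$, the reverse inequality holds with $c^m$ in place of $C^m$.*

*Proof.* For $\mathbf y\in\mathbb C^m$, the vector $J(\mathbf z)\mathbf y$ consists of the coefficients of
$$f=-p\sum_j\frac{\ell_jy_j}{x-z_j}=-\frac{pQ}{v},\qquad\deg Q<m,\quad Q(z_j)=\ell_jy_jv'(z_j).$$
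Apply Theorem 3.1(c) to $f$, and Lemma 2.4 to $Q$ at the resulting points. With (1) and (2), this gives
$$\ell_jD_j|y_j|\le\|Q\|\le C^m(1+\beta)^{-1/2}\|WJ(\mathbf z)\mathbf y\|_2 .$$
Expanding the identity $\sum_j\ell_jv(z_j)=0$ gives
$$n|v(0)|\le\sum_{k=1}^m\binom mk|s_k(p)|\le3^m\beta.$$
The upper bound follows.

For the reverse inequality take $y_j=1/(\ell_jv'(z_j))$, so that $Q=1$ and $f=-p/v$. The roots are positive, so no cancellation occurs in the coefficients of the product $v\cdot(p/v)$. Hence
$$|f_k|\le|p_k|/|v(0)|\le2^m|p_k|. \tag{10}$$
Thus $\|WJ(\mathbf z)\mathbf y\|_2\le2^m\sqrt n$. Since $|z_1\cdots z_m|\ge2^{-m}$, the claim follows. ∎

In particular, fix nonzero roots and multiply all multiplicities by $N$. The condition number is then $O(N^{-3/2})$, and this is its exact order for roots in $[1/2,1]$.

## 4. Recovering the multiplicities and the roots

### 4.1 Remarks on previous work

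Zeng's Algorithm II [14] finds $v$ and $w$ from the relation $vp'-wp=0$, written as a Sylvester system. We use the same relation, divide it by the data polynomial, and average it along corridors. Differentiation amplifies the noise by a factor that grows with $n$, and the averaging removes that factor.

Integrals of $p'/p$ are the basis of the methods of Delves and Lyness [2] and of Kravanja and Van Barel [8]. They use closed contours, which here may have to cross the pseudozero set. We use short open paths. Mehlhorn, Sagraloff and Wang [9] certify multiplicities when $m$ is known, but their algorithm may request the coefficients to as many bits as it needs.

Passing from $p'/p$ to its poles and residues is Prony's problem. Its threshold $\delta^{2m-1}$ for a cluster of spacing $\delta$ is known [1, 7], and Lemma 4.3 below is an estimate of that type. The new point is that *relative* accuracy in the coefficients gives *absolute* accuracy in $p'/p$, with no loss depending on $n$.

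In §§4.2–4.5, $\hat p$ is a monic polynomial of degree $n$ with
$$\|\hat p-p\|_p\le\varepsilon\le1/(100K). \tag{11}$$
An *operation* is an exact arithmetic operation, a comparison, or an evaluation of $\exp$ or $\log$.

### 4.2 Finding passages from the data

Set
$$\Delta=\frac1{100n},\qquad\tau=\frac1{1000\,mK^2(5C_1)^m}\ge c^m .$$
A *vertex* is a point of $\Delta(\mathbb Z+\mathrm i\mathbb Z)$ with $5/2\le|x|\le15/4$. It is *safe* if $\hat A(|x|)\le2K|\hat p(x)|$. Join two safe vertices by an edge if their distance is at most $3\Delta$.

For a level $\rho\in\Delta\mathbb Z\cap[5/2,15/4]$, a *passage at level $\rho$* is defined as follows.

- If $\tau\ge\Delta$, it is a path of at most $3K\tau/\Delta$ edges from a vertex with $|x|\le\rho$ to a vertex with $|x|\ge\rho+\tau$.
- If $\tau<\Delta$, it is a segment $[x,x+\tau]$, where $x$ is a safe vertex with $||x|-\rho|\le3\Delta$.

In both cases its length is at most $9K\tau\le1/(100m)$, and its endpoints are at least $\tau$ apart. Its initial point $\xi$ satisfies $||\xi|-\rho|\le1/(20m)$.

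**Lemma 4.1.** *(a) Within distance $\Delta$ of any passage, the principal logarithm $E=\operatorname{Log}(\hat p/p)$ is analytic and $|E|\le4K\varepsilon$.*

*(b) In $O(n^3)$ operations one can find $2m$ passages whose initial points satisfy $|\xi_i-\xi_j|\ge|i-j|/(10m)$.*

*Proof.* On $2\le|x|\le4$, both $\log|p(x)|$ and $\log A(|x|)$ have gradient at most $n$. At a safe vertex, Lemma 2.2(a) and (11) give
$$|p|\ge|\hat p|-\varepsilon A\ge0.485A/K.$$
Within $5\Delta$ of that vertex we therefore have $A\le3K|p|$, and so $|\hat p/p-1|\le3K\varepsilon\le0.03$. This proves (a).

Conversely, at a vertex within $\Delta$ of a corridor,
$$|\hat p|\ge(e^{-0.02}-0.01)A/K,\qquad \hat A\le1.01A.$$
So such a vertex is safe.

Let $r$ be the smallest radius on a corridor, and take the level $\rho\in[r+\Delta,r+2\Delta)$. If $\tau<\Delta$, the vertex nearest to the start of the corridor gives a passage at this level. If $\tau\ge\Delta$, follow the corridor to radius $r+4\tau$. This takes a parameter interval of length at most $2\tau\le1/K$, and hence an arc of length at most $2K\tau$. Sample the arc at spacing at most $\Delta$, and round each sample to the nearest vertex. The result is a passage at level $\rho$.

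By Theorem 3.1(a), passages therefore exist at $2m$ levels with gaps at least $1/(5m)$. A greedy scan in increasing order finds $2m$ levels with such gaps. The initial points of their passages are separated as claimed.

The $\hat\alpha_k$ are obtained from the piecewise linear function $t\mapsto\log\mu_{\hat p}(e^t)$ in $O(n^2)$ operations. Testing the $O(n^2)$ vertices takes $O(n)$ operations each. Each of the $O(n)$ levels needs one breadth-first search, which takes $O(n^2)$ operations. ∎

### 4.3 The averaged Sylvester system

Subdivide the $i$-th passage by nodes $x_0=\xi_i,x_1,\dots,x_M$ into straight pieces of length at most $\Delta^2$. Define
$$\Lambda_if=\frac1{x_M-x_0}\sum_{\nu=0}^{M-1}f(x_\nu)(x_{\nu+1}-x_\nu).$$
We seek polynomials with $\deg\tilde v\le m$ and $\deg\tilde w\le m-1$ such that
$$\Lambda_i\Big(\tilde v\,\frac{\hat p'}{\hat p}-\tilde w\Big)=0,\qquad i=1,\dots,2m. \tag{12}$$
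These are $2m$ homogeneous linear equations in $2m+1$ unknowns, so a nonzero solution exists. There are $O(n^2)$ nodes in all. The system can thus be formed and solved in $O(n^3)$ operations.

**Theorem 4.2.** *Under (11), every nonzero solution of (12) has $\tilde v\ne0$, and $P=\tilde vw-\tilde wv$ satisfies*
$$\|P\|\le C^m\varepsilon\|\tilde v\|.$$

*Proof.* Since $\hat p'/\hat p=w/v+E'$, equation (12) reads
$$\Lambda_i(P/v)=-\Lambda_i(\tilde vE').$$
Cauchy's estimate gives $|E''|\le8K\varepsilon/\Delta^2$ on the passage. Hence $E'(x_\nu)(x_{\nu+1}-x_\nu)$ differs from $E(x_{\nu+1})-E(x_\nu)$ by at most $4K\varepsilon|x_{\nu+1}-x_\nu|$. Summation by parts gives
$$\Big|\sum_\nu\tilde v(x_\nu)\big(E(x_{\nu+1})-E(x_\nu)\big)\Big|\le4K\varepsilon\big(2\|\tilde v\|+9K\tau\|\tilde v'\|\big)\le12K\varepsilon\|\tilde v\|.$$
Therefore $|\Lambda_i(\tilde vE')|\le16K\varepsilon\|\tilde v\|/\tau$.

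By (1), $|(P/v)'|\le2m\|P\|$ on the passage. Since $\Lambda_i1=1$,
$$|\Lambda_i(P/v)-(P/v)(\xi_i)|\le\tau^{-1}(9K\tau)^2\cdot2m\|P\|.$$
As $\deg P<2m$, Lemma 2.4 and (1) now yield
$$\|P\|\le(5C_1)^m\big(162\,mK^2\tau\|P\|+16K\varepsilon\|\tilde v\|/\tau\big).$$
By the choice of $\tau$, the first term on the right is at most $\|P\|/2$. This proves the estimate. If $\tilde v=0$, the estimate gives $P=0$, and then $\tilde w=0$. ∎

### 4.4 Computing the multiplicities

In §§4.4–4.5, $p$ has exactly $m$ distinct roots and $\varepsilon\le c^m\Theta$. Since $\Theta\le4^m$, this implies the bound on $\varepsilon$ in (11).

**Lemma 4.3.** *Every nonzero solution of (12) has $\deg\tilde v=m$. Normalize $\tilde v$ to be monic. Then $\|P\|\le C^m\varepsilon$, and $\tilde v$ has simple roots $\tilde z_j$ such that*
$$|\tilde z_j-z_j|<\frac{\delta_j}{100m^2},\qquad|\lambda_j-\ell_j|<\frac12,\qquad\text{where }\lambda_j=\frac{\tilde w(\tilde z_j)}{\tilde v'(\tilde z_j)} .$$

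*Proof.* Since $P(z_j)=\ell_jv'(z_j)\tilde v(z_j)$, partial fractions give
$$\frac{\tilde v}v=a+\sum_j\frac{e_j}{x-z_j},\qquad e_j=\frac{P(z_j)}{\ell_jv'(z_j)^2},\qquad|e_j|\le\frac{\delta_j\|P\|}\Theta,$$
where $a$ is the coefficient of $x^m$ in $\tilde v$. Evaluating on $|x|=4$ gives
$$\|\tilde v\|\le5^m(|a|+m\|P\|/\Theta).$$
For small $c$, Theorem 4.2 then gives $\|\tilde v\|\le2\cdot5^m|a|$. So $a\ne0$. After normalizing to $a=1$ we have
$$\|P\|\le C^m\varepsilon\le\Theta/(2000m^2).$$

Consider the disjoint circles $|x-z_j|=r_j$, where $r_j=\delta_j/(100m^2)$. On the $j$-th circle, $|x-z_i|\ge\delta_i/2$ for $i\ne j$. Hence
$$|\tilde v/v-1|\le\tfrac1{20}+\tfrac1{1000}<\tfrac12.$$
By Rouché's theorem, each circle encloses exactly one root $\tilde z_j$ of $\tilde v$.

On the same circle $|v|\ge r_jD_j/2$, so $|v\tilde v|\ge r_j^2D_j^2/8$. Integrating
$$\frac wv-\frac{\tilde w}{\tilde v}=\frac P{v\tilde v} \tag{13}$$
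around it gives $|\ell_j-\lambda_j|\le8\|P\|/(r_jD_j^2)\le0.4$. ∎

Rounding $\operatorname{Re}\lambda_j$ therefore gives $\ell_j$ exactly.

### 4.5 Refining the roots

Let $\tilde D_j$ and $\tilde\delta_j$ be formed from the $\tilde z_j$. By Lemma 4.3, both $\tilde D_j/D_j$ and $\tilde\delta_j/\delta_j$ lie in $[0.9,1.1]$. Hence $\mathbf z$ belongs to the polydisk
$$\mathcal D=\{\mathbf y:\ |y_j-\tilde z_j|\le\tilde\delta_j/(50m^2)\text{ for all }j\}.$$
Define polynomials $F_j$ by $F_j'=\tilde v/(x-\tilde z_j)$ and $F_j(0)=0$. Put
$$\Phi_j(\mathbf y)=y_j-\frac{\sum_i\big(\ell_iF_j(y_i)-\lambda_iF_j(\tilde z_i)\big)}{\ell_j\,\tilde v'(\tilde z_j)},\qquad|\mathbf y|_*=\max_j\ell_j\tilde D_j|y_j| .$$

**Lemma 4.4.** *The map $\Phi$ is $\frac1{10}$-Lipschitz on $\mathcal D$ in the norm $|\cdot|_*$, and $|\Phi(\mathbf z)-\mathbf z|_*\le C^m\varepsilon$.*

*Proof.* Put $h=1/(50m^2)$. For $\mathbf y\in\mathcal D$ and $l\ne i$, the ratio $(y_i-\tilde z_l)/(\tilde z_i-\tilde z_l)$ is within $h$ of $1$. The induced norm of the Jacobian of $\Phi$ is the maximum over $j$ of
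$$\Big|1-\frac{F_j'(y_j)}{\tilde v'(\tilde z_j)}\Big|+\sum_{i\ne j}\frac{|F_j'(y_i)|}{\tilde D_i}\le(1+h)^m-1+mh(1+h)^m<\frac1{10}.$$
Since $\mathcal D$ is convex, the first claim follows.

For $\deg f\le2m$, put
$$L(f)=\sum_i\big(\ell_if(z_i)-\lambda_if(\tilde z_i)\big).$$
Integrating $f$ times (13) over $|x|=4$ gives
$$|L(f)|\le4\|f\|\,\|P\|\le C^m\varepsilon\|f\|. \tag{14}$$
Finally, $|\Phi(\mathbf z)-\mathbf z|_*=\max_j|L(F_j)|$ and $\|F_j\|\le C^m$. ∎

### 4.6 The global error bounds

We can now prove the main theorem.

**Theorem 4.5.** *Let $p$ be monic of degree $n$ with exactly $m$ distinct roots, all in the closed unit disk. Let $q$ be monic of degree $n$ with at most $m$ distinct roots. If $\varepsilon=\|q-p\|_p\le c^m\Theta$, then $q=\prod_{j=1}^m(x-\hat z_j)^{\ell_j}$ with distinct $\hat z_j$, and*
$$|\hat z_j-z_j|\le\frac{C^m\varepsilon}{\ell_jD_j},\qquad j=1,\dots,m.$$

*Proof.* Take $\hat p=q$. Let $\tilde v$ be the monic squarefree part of $q$, and let $\tilde w=\tilde vq'/q$. This pair solves (12), because the averaged function vanishes identically.

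By Lemma 4.3, $q$ has exactly $m$ distinct roots $\hat z_j=\tilde z_j$. The residues $\lambda_j$ are their multiplicities. They are integers within $1/2$ of $\ell_j$, so $\lambda_j=\ell_j$. It follows that $\Phi(\tilde{\mathbf z})=\tilde{\mathbf z}$. Lemma 4.4 now gives
$$|\tilde{\mathbf z}-\mathbf z|_*\le\tfrac1{10}|\tilde{\mathbf z}-\mathbf z|_*+C^m\varepsilon,$$
which is the assertion. ∎

The theorem applies to the weighted least squares problem of [14]. Suppose the data are within $\varepsilon$ of $p$ in the norm $\|W\cdot\|_2$. A global minimizer on the pejorative manifold of $p$, that is, among polynomials $\prod_j(x-y_j)^{\ell_j}$, is within $2\varepsilon$ of $p$ in that norm. By (2), Theorem 4.5 applies to it as soon as $2\varepsilon\le c^m\Theta$.

The next theorem needs no separation of the roots.

**Theorem 4.6.** *Let $p$ and $q$ be monic of degree $n$, each with at most $m$ distinct roots, and let the roots of $p$ lie in the closed unit disk. Put*
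$$\varepsilon=\|q-p\|_p,\qquad\sigma=\max_{1\le k\le2m}|s_k(q)-s_k(p)|.$$
*If $\min\{\varepsilon,\sigma\}\le c^m$, then $\max\{\varepsilon,\sigma\}\le C^m\min\{\varepsilon,\sigma\}$.*

*Proof.* Take $\tilde v$ and $\tilde w$ as in the preceding proof, and put $\varsigma=\min\{\varepsilon,\sigma\}$. Near infinity,
$$\frac P{v\tilde v}=\frac{p'}p-\frac{q'}q=\sum_{k\ge1}\big(s_k(p)-s_k(q)\big)x^{-k-1}.$$
After multiplication by $v\tilde v$, only the terms with $k\le2m$ contribute to the polynomial part. Thus $\|P\|\le C^m\sigma\|\tilde v\|$. Using Theorem 4.2 when $\varsigma=\varepsilon$, we get $\|P\|\le C^m\varsigma\|\tilde v\|$ in both cases.

Lemma 2.3 gives a circle $|x|=r\in[3/2,7/4]$ on which $|\tilde v|\ge c^m\|\tilde v\|$. On it $|v|\ge2^{-m}$, so
$$|p'/p-q'/q|\le C^m\varsigma.$$
By the argument principle, all roots of $q$ lie inside this circle. Integration against $x^k$ then gives $\sigma\le C^m\varsigma$.

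Outside the circle, the maximum principle gives $|p'/p-q'/q|\le C^m\varsigma|x|^{-2}$. Integrating from infinity yields $|q/p-1|\le C^m\varsigma$ on $|x|=7/4$. Lemma 2.2(b) gives $\varepsilon\le C^m\varsigma$. ∎

### 4.7 The algorithm

Let $\operatorname{pr}$ denote coordinatewise nearest-point projection onto $\mathcal D$.

> **Pseudo-code** CORRIDORROOT
>
> Input: a monic $\hat p$ of degree $n$, the number $m$, and a step count $k$.
>
> 1. Find $2m$ passages as in Lemma 4.1.
> 2. Find a nonzero solution of (12), and make $\tilde v$ monic.
> 3. Compute the simple roots $\tilde z_j$ of $\tilde v$ and the residues $\lambda_j$.
> 4. Round $\operatorname{Re}\lambda_j$ to the nearest integer $\ell_j$.
> 5. Starting from $\mathbf y^{(0)}=\tilde{\mathbf z}$, compute $\mathbf y^{(i+1)}=\operatorname{pr}\Phi(\mathbf y^{(i)})$ for $i<k$.
>
> Output: the multiplicities $\ell_j$ and the roots $\mathbf y^{(k)}$.

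**Theorem 4.7.** *Let $p$ have exactly $m$ distinct roots, all in the closed unit disk, and let $\|\hat p-p\|_p\le\varepsilon\le c^m\Theta$. Then the algorithm returns the exact multiplicities, and*
$$|y_j^{(k)}-z_j|\le\frac{C^m(\varepsilon+10^{-k}n)}{\ell_jD_j}.$$
*Apart from finding the simple roots of $\tilde v$, it uses $O(n^3+km^3)$ operations.*

*Proof.* Lemmas 4.1 and 4.3 justify steps 1–4. The map $\operatorname{pr}$ is $1$-Lipschitz in $|\cdot|_*$ and fixes $\mathbf z$. By Lemma 4.4,
$$|\mathbf y^{(i+1)}-\mathbf z|_*\le\tfrac1{10}|\mathbf y^{(i)}-\mathbf z|_*+C^m\varepsilon.$$
The diameter of $\mathcal D$ in this norm is at most $C^mn$, and the error bound follows. One evaluation of $\Phi$ costs $O(m^3)$ operations. ∎

If the tolerance $\varepsilon>0$ is known, $m$ need not be. Choose $k$ with $10^{-k}n\le\varepsilon^2$, and run the algorithm with the trial values $m'=1,2,\dots$. Reject a trial if a step cannot be carried out, or if the $\ell_j$ are not positive integers with sum $n$. Otherwise form $q=\prod_j(x-y_j^{(k)})^{\ell_j}$, and accept it if $\|q-\hat p\|_{\hat p}\le C_2^{m'}\varepsilon$.

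**Corollary 4.8.** *For a suitable absolute constant $C_2\ge1$, under the hypotheses of Theorem 4.7, the first accepted trial is $m'=m$.*

*Proof.* We first show that the trial $m'=m$ gives $\|q-p\|_p\le C^m\varepsilon$. Write $\mathbf y=\mathbf y^{(k)}$. Both $|\mathbf y-\mathbf z|_*$ and $|\Phi(\mathbf y)-\mathbf z|_*$ are at most $C^m\varepsilon$. For small $c$ this gives
$$|\Phi_j(\mathbf y)-z_j|\le\delta_j/(200m^2),$$
and so $\Phi(\mathbf y)\in\mathcal D$. Thus $\Phi(\mathbf y)=\mathbf y^{(k+1)}$, and contraction gives $|\Phi(\mathbf y)-\mathbf y|_*\le C^m\varepsilon^2$. In other words, the functional
$$T(f)=\sum_i\big(\ell_if(y_i)-\lambda_if(\tilde z_i)\big)$$
satisfies $|T(F_j)|\le C^m\varepsilon^2$ for all $j$.

Let $1\le d\le2m$. Dividing $dx^{d-1}$ by $\tilde v$ and integrating, we can write $x^d=U+V$ with
$$U'=Q\tilde v,\qquad V=\sum_ja_jF_j,\qquad a_j=d\,\tilde z_j^{\,d-1}/\tilde v'(\tilde z_j),\qquad\|Q\|,\|V\|\le C^m.$$
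The threshold implies $D_j\ge\varepsilon$, so $|a_j|\le C^m/\varepsilon$. With (14), we obtain
$$\Big|\sum_i\ell_i\big(V(y_i)-V(z_i)\big)\Big|=|T(V)-L(V)|\le C^m\varepsilon.$$
On the $i$-th disk of $\mathcal D$ we have $|\tilde v|\le\tilde D_i$. Hence
$$\sum_i\ell_i|U(y_i)-U(z_i)|\le m\|Q\|\,|\mathbf y-\mathbf z|_*\le C^m\varepsilon.$$
Therefore $|s_d(q)-s_d(p)|\le C^m\varepsilon$, and Theorem 4.6 gives $\|q-p\|_p\le C^m\varepsilon$. By Lemma 2.2(a), this trial is accepted when $C_2$ is large enough.

An accepted trial with $m'<m$ would give a polynomial $q$ with fewer than $m$ distinct roots and $\|q-p\|_p\le3C_2^m\varepsilon$. After decreasing $c$, this contradicts Theorem 4.5. ∎

### 4.8 Remarks on the limitations

Our results concern the accuracy of the data. The algorithm is analyzed in exact arithmetic, with the simple roots of $\tilde v$ supplied exactly, and it needs a bound on the roots in order to scale them. We give no rounding error analysis and report no experiments. The constants $C$ have not been optimized. In particular, as $\varepsilon\to0$ the first-order bound of [14] may have a smaller constant than Theorem 4.5.

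## 5. Examples showing sharpness

### 5.1 The error in the roots

For any $p$ with $m$ distinct roots, put
$$z_j(t)=z_j+\frac t{\ell_jv'(z_j)},\qquad q_t=\prod_j(x-z_j(t))^{\ell_j}.$$
Then $q_t-p=-t\,p/v+O(t^2)$, and $\|p/v\|_p\le8(4/3)^m$ by Lemma 2.2(b). For small $t$ and every $j$, it follows that
$$|z_j(t)-z_j|\ge\frac{c^m\|q_t-p\|_p}{\ell_jD_j}.$$
So the error bound of Theorem 4.5 is attained, up to $C^m$, at every $p$. If the roots lie in $[1/2,1]$, then by (10) the same perturbation changes each coefficient by a relative amount at most $2^{m+1}|t|$. In that case the bound is attained for purely relative errors as well.

### 5.2 The threshold for the multiplicities

The following construction moves in the direction of the Prony curve of [1], with a step chosen to keep the multiplicities integral.

**Theorem 5.1.** *Let $m\ge2$, $0<\delta\le c/m$ and $z_j=-1+(j-1)\delta$. For all sufficiently large $N$, the polynomial $p=v^N$ has the following property. There is a monic $q$ of the same degree with $m$ distinct roots, whose multiplicities are not all equal to $N$, such that*
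$$|q_k-p_k|\le C^m\Theta\,|p_k|\qquad\text{for all }k.$$

*Proof.* We have $D_j=\delta^{m-1}(j-1)!\,(m-j)!$. Let $H=\operatorname{lcm}(1,\dots,m-1)$, which is at most $C^m$ by Chebyshev's estimate. Put $\vartheta=H\,(m-1)!^2\,\delta^{2m-1}$. Then
$$\vartheta\le C^m\Theta,\qquad\vartheta\le C^m(m\delta)^{2m-1}.$$
In the partial fraction expansion
$$\frac\vartheta{v^2}=\sum_j\Big(\frac{d_j}{x-z_j}+\frac{y_j}{(x-z_j)^2}\Big),\qquad d_j=-2H\binom{m-1}{j-1}^2\sum_{i\ne j}\frac1{j-i},$$
the $d_j$ are integers with sum zero, and $d_1\ne0$. Define
$$q=\prod_j(x-z_j-y_j/N)^{N+d_j}.$$
For large $N$, it has the required degree and multiplicities.

Let $\Gamma$ be the circle $|x+1|=1/2$. We may assume $m\delta\le1/10$, so that $0.4^m\le|v|\le0.6^m$ on $\Gamma$. As $N\to\infty$,
$$q'/q-p'/p\to\vartheta/v^2\qquad\text{uniformly on }\Gamma.$$
For small $c$ and large $N$, this difference is at most $\min\{1,C^m\Theta\}$ on $\Gamma$. Integrating from infinity, as in Theorem 4.6, shows that $f=q/p-1$ satisfies $|f|\le C^m\Theta$ on $\Gamma$.

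For large $|x|$, insert the expansion
$$\frac1{x-y}=\frac{v(x)-v(y)}{x-y}\sum_{i\ge1}\frac{v(y)^{i-1}}{v(x)^i}$$
into Cauchy's formula for $f$ outside $\Gamma$. This gives
$$q-p=\sum_{i=1}^NR_i\,v^{N-i},\qquad R_i(x)=\frac1{2\pi\mathrm i}\oint_\Gamma f(y)\,v(y)^{i-1}\,\frac{v(x)-v(y)}{x-y}\,dy.$$
The terms with $i>N$ vanish because $fv^N$ is a polynomial. Each $R_i$ has degree less than $m$, and its coefficients are at most $C^m\Theta\cdot0.6^{m(i-1)}$ in modulus.

All coefficients of $v$ are positive and at least $0.9^m$. For $d<m$, each coefficient of $x^dv^{N-i}$ is therefore at most $0.9^{-mi}$ times the corresponding coefficient of $v^N$. Summing over $i$,
$$|q_k-p_k|\le C^m\Theta\,|p_k|\sum_{i\ge1}(2/3)^{m(i-1)}\le C^m\Theta\,|p_k|.\qquad∎$$

For these clusters, no method can identify the multiplicities from all data of relative accuracy $C^m\Theta$. By Theorem 4.7, accuracy $c^m\Theta$ suffices in every degree.

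## References

[1] A. Akinshin, G. Goldman and Y. Yomdin, *Geometry of error amplification in solving Prony system with near-colliding nodes*, arXiv:1701.04058.

[2] L. M. Delves and J. N. Lyness, *A numerical method for locating the zeros of an analytic function*, Math. Comp. 21 (1967), 543–560.

[3] W. K. Hayman, *The local growth of power series: a survey of the Wiman–Valiron method*, Canad. Math. Bull. 17 (1974), 317–358.

[4] D. G. Hough, *Explaining and ameliorating the ill condition of zeros of polynomials*, Memorandum UCB/ERL M77/30, University of California, Berkeley, 1977.

[5] R. Imbach and G. Moroz, *Fast evaluation and root finding for polynomials with floating-point coefficients*, arXiv:2302.06244.

[6] W. Kahan, *Conserving confluence curbs ill-condition*, Technical Report 6, Computer Science, University of California, Berkeley, 1972.

[7] R. Katz, N. Diab and D. Batenkov, *On the accuracy of Prony's method for recovery of exponential sums with closely spaced exponents*, arXiv:2302.05883.

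[8] P. Kravanja and M. Van Barel, *Computing the Zeros of Analytic Functions*, Lecture Notes in Math. 1727, Springer, 2000.

[9] K. Mehlhorn, M. Sagraloff and P. Wang, *From approximate factorization to root isolation with application to cylindrical algebraic decomposition*, J. Symbolic Comput. 66 (2015), 34–69; arXiv:1301.4870.

[10] J. Milnor, *On the Betti numbers of real varieties*, Proc. Amer. Math. Soc. 15 (1964), 275–280.

[11] R. G. Mosier, *Root neighborhoods of a polynomial*, Math. Comp. 47 (1986), 265–273.

[12] L. Pardo-Simón and D. J. Sixsmith, *The maximum modulus set of a polynomial*, arXiv:2007.07529.

[13] W. Wu and Z. Zeng, *The numerical factorization of polynomials*, Found. Comput. Math. 17 (2017), 259–286; arXiv:2103.04888.

[14] Z. Zeng, *Computing multiple roots of inexact polynomials*, Math. Comp. 74 (2005), 869–903; arXiv:2301.07880.

[15] Z. Zeng, *The approximate irreducible factorization of a univariate polynomial: revisited*, Proc. ISSAC 2009, ACM, 2009.
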